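# A short proof of a sharp consistency theorem for second-order directional stationary points in group sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng and Chen stated that, for group sparse optimization with a folded concave penalty, accumulation points of second-order stationary points of a smoothing problem are second-order directional stationary points. We show that the statement needs a correction, and we give a short, self-contained proof of its sharp form. Under their hypotheses, an accumulation point is second-order directional stationary if and only if none of its groups has norm equal to the last breakpoint of the penalty. The proof passes to the limit once, on the nonzero groups only. The exceptional case occurs for a strongly convex least squares loss in two variables, and for general losses no choice of smoothing removes it. A test costing one function evaluation per group rules it out.

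**Keywords** Group sparse optimization; folded concave penalty; directional stationary point; smoothing method; counterexample

**MSC(2010)** 90C26 · 90C46

## 1 Introduction

Let the variable $\mathbf x\in\mathbb R^n$ be split into groups $\mathbf x_i\in\mathbb R^{d_i}$, $i=1,\dots,K$. The problem studied here is

$$\min_{\mathbf x\in\mathbb R^n}\ f(\mathbf x):=\mathcal L(\mathbf x)+\sum_{i=1}^K\varphi(\|\mathbf x_i\|),\tag{1.1}$$

with a loss $\mathcal L\in C^2(\mathbb R^n)$, a penalty $\varphi$, and the Euclidean norm $\|\cdot\|$. The main examples of $\varphi$ are SCAD [5] and MCP [12], whose second derivatives jump at finitely many breakpoints.

Smoothing methods [1,2] replace $f$ by smooth functions $f_\mu$ and let $\mu\downarrow0$. Peng and Chen [10] constructed such functions of class $C^2$ for (1.1). Their main result, Theorem 4.5 (we use the numbering of their manuscript), concerns second-order stationary points of $f_{\mu_k}$ lying in a suitable level set of $\mathcal L$. It asserts that every accumulation point of such a sequence is a second-order d(irectional)-stationary point of $f$.

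**Taken literally, that assertion is false.** Equation (4.19) of [10] identifies an upper limit over all ways of approaching a point with the upper limit along one given sequence. These can differ at a breakpoint. We prove that the identification is in fact equivalent to the conclusion, and that both fail exactly when a group norm of the accumulation point equals the last breakpoint. Our theorem therefore contains the theorem of [10] under the reading used in its proof, and it covers every instance in which the printed conclusion is true.

We keep two ideas from [10]: critical directions vanish on the zero groups, and radial directions give lower bounds for the nonzero groups. The second goes back to Chen, Xu and Ye [3]; see also [9] for folded concave penalties. The simplification is that a single limit inequality, (4.5) below, gives both the lower bound and second-order stationarity. We need no separate first-order consistency theorem, no analysis of the smoothed norm near the origin, no lower bound estimates for the smoothing problem, and no semismooth chain rule.

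Inequality (4.5) is in the spirit of the generalized Hessian conditions of [8], which are approached by randomized smoothing in [7]. The loss of a second-order condition in the limit has a precedent in the example of Gould and Toint [6] for barrier methods.

In Sections 2 and 3, we compute the two directional derivatives of $f$ by Taylor expansion. In Section 4, we prove the consistency theorem, give two conditions that restore the conclusion of [10] for all accumulation points, and present the counterexamples.

**Notations.** For a fixed point $\widehat{\mathbf x}\in\mathbb R^n$, put

$$I:=\{i:\widehat{\mathbf x}_i\ne\mathbf 0\},\qquad \mathcal X:=\{\mathbf z\in\mathbb R^n:\mathbf z_i=\mathbf 0\text{ for }i\notin I\}.$$

For $i\in I$, let $t_i:=\|\widehat{\mathbf x}_i\|$ and $\mathbf e_i:=\widehat{\mathbf x}_i/t_i$. Let $\mathbf u^i\in\mathcal X$ be the unit vector whose $i$th group is $\mathbf e_i$ and whose other groups vanish. The $i$th group of $\nabla\mathcal L$ is written $[\nabla\mathcal L]_i$.

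## 2 First-order d-stationary points

The following assumption is in force throughout.

**Assumption (H1)** The penalty $\varphi$ is continuously differentiable on $[0,\infty)$. The function $-\varphi'$ has a finite right derivative $\kappa_+(t)$ at each $t\ge0$ and a finite left derivative $\kappa_-(t)$ at each $t>0$.

For $t>0$ we write

$$\underline\kappa(t):=\min\{\kappa_+(t),\kappa_-(t)\},\qquad \overline\kappa(t):=\max\{\kappa_+(t),\kappa_-(t)\}.$$

This covers the setting of [10], where $\varphi=g-h$ with $g$ affine, $h$ convex and $H=h'$ semismooth. There $\kappa_+(t)=H'(t;1)$ and $\kappa_-(t)=-H'(t;-1)$. The existence of $\kappa_+(0)$ is implicit in [10, (3.7)]. We use it only to make $f$ twice directionally differentiable, as Definition 3.1 requires.

**Definition 2.1** *A point $\widehat{\mathbf x}$ is first-order d-stationary for (1.1) if, for all $\mathbf z\in\mathbb R^n$,*

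$$f'(\widehat{\mathbf x};\mathbf z):=\lim_{\tau\downarrow0}\frac{f(\widehat{\mathbf x}+\tau\mathbf z)-f(\widehat{\mathbf x})}{\tau}\ge0 .$$

**Lemma 2.2** *Suppose that*

$$[\nabla\mathcal L(\widehat{\mathbf x})]_i+\varphi'(t_i)\mathbf e_i=\mathbf 0\quad\text{for } i\in I,\tag{2.1}$$

*and that $\|[\nabla\mathcal L(\widehat{\mathbf x})]_i\|<\varphi'(0)$ for $i\notin I$. Then $\widehat{\mathbf x}$ is first-order d-stationary, and $f'(\widehat{\mathbf x};\mathbf z)=0$ if and only if $\mathbf z\in\mathcal X$.*

*Proof* By (2.1), the nonzero groups contribute nothing to the directional derivative. Hence

$$f'(\widehat{\mathbf x};\mathbf z)=\sum_{i\notin I}\Big(\langle[\nabla\mathcal L(\widehat{\mathbf x})]_i,\mathbf z_i\rangle+\varphi'(0)\|\mathbf z_i\|\Big).$$

By the Cauchy–Schwarz inequality, the $i$th term is positive unless $\mathbf z_i=\mathbf 0$. □

## 3 Second-order d-stationary points

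### 3.1 The second-order directional derivative

**Definition 3.1** [10,11] *The function $f$ is twice directionally differentiable at $\widehat{\mathbf x}$ if the limit*

$$f^{(2)}(\widehat{\mathbf x};\mathbf z):=\lim_{\mathbf y\to\mathbf z,\ \tau\downarrow0}\frac{f(\widehat{\mathbf x}+\tau\mathbf y)-f(\widehat{\mathbf x})-\tau f'(\widehat{\mathbf x};\mathbf y)}{\tau^2/2}\tag{3.1}$$

*exists for all $\mathbf z$. In that case $\widehat{\mathbf x}$ is second-order d-stationary if it is first-order d-stationary and $f^{(2)}(\widehat{\mathbf x};\mathbf z)\ge0$ whenever $f'(\widehat{\mathbf x};\mathbf z)=0$.*

Define the quadratic form

$$q(\mathbf z):=\langle\nabla^2\mathcal L(\widehat{\mathbf x})\mathbf z,\mathbf z\rangle+\sum_{i\in I}\frac{\varphi'(t_i)}{t_i}\Big(\|\mathbf z_i\|^2-\langle\mathbf e_i,\mathbf z_i\rangle^2\Big).$$

In an expression $\kappa_\pm(t)s^2$, the subscript is the sign of $s$. The next formula is known (see [10, Lemma 3.5] and the chain rule in [4]). We prove it directly.

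**Lemma 3.2** *The function $f$ is twice directionally differentiable at every $\widehat{\mathbf x}$, and*

$$f^{(2)}(\widehat{\mathbf x};\mathbf z)=q(\mathbf z)-\sum_{i\in I}\kappa_\pm(t_i)\langle\mathbf e_i,\mathbf z_i\rangle^2\quad\text{for }\mathbf z\in\mathcal X.\tag{3.2}$$

*Proof* Integrating the one-sided expansions of $\varphi'$ gives

$$\varphi(t+s)=\varphi(t)+\varphi'(t)s-\tfrac12\kappa_\pm(t)s^2+o(s^2).$$

For $i\notin I$, apply this with $t=0$ and $s=\tau\|\mathbf y_i\|$. For $i\in I$, apply it with $t=t_i$ and

$$s=\|\widehat{\mathbf x}_i+\tau\mathbf y_i\|-t_i=\tau\langle\mathbf e_i,\mathbf y_i\rangle+\frac{\tau^2}{2t_i}\Big(\|\mathbf y_i\|^2-\langle\mathbf e_i,\mathbf y_i\rangle^2\Big)+O(\tau^3).$$

The function $s\mapsto\kappa_\pm(t)s^2$ is continuous and positively homogeneous of degree two. So, uniformly for bounded $\mathbf y$, the quotient in (3.1) equals

$$q(\mathbf y)-\sum_{i\in I}\kappa_\pm(t_i)\langle\mathbf e_i,\mathbf y_i\rangle^2-\kappa_+(0)\sum_{i\notin I}\|\mathbf y_i\|^2+o(1).$$

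Now let $\mathbf y\to\mathbf z$ and $\tau\downarrow0$. □

### 3.2 Conditions on the loss and the breakpoints

The next assumption consists of (A3) of [10] and conditions (a)–(d) of Lemma 4.3 there. The two cases of their condition (d) are merged by means of a number $l$.

**Assumption (H2)** The set of breakpoints $\{t>0:\kappa_+(t)\ne\kappa_-(t)\}$ is finite, with least element $l_h$ and greatest element $L_h$. Put $l:=0$ if $l_h=L_h$, and $l:=l_h$ otherwise. Moreover:

(a) $\|\nabla\mathcal L(\mathbf x)\|\le C(\mathcal L(\mathbf x))$ for all $\mathbf x$, where $C:\mathbb R\to\mathbb R_+$ is nondecreasing;

(b) $C(\mathcal L(\mathbf x^0))<\varphi'(0)$ for a given point $\mathbf x^0$;

(c) $\|\nabla^2\mathcal L(\mathbf x)\|_2\le M$ for all $\mathbf x$;

(d) $\varphi'(t)\ge\varphi'(0)$ for $0<t\le l$, and $\kappa_0:=\inf_{l<t\le L_h}\overline\kappa(t)>M$.

We record two consequences. First, (c) gives

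$$q(\pm\mathbf u^i)=\langle\nabla^2\mathcal L(\widehat{\mathbf x})\mathbf u^i,\mathbf u^i\rangle\le M\quad\text{for }i\in I.\tag{3.3}$$

Second, by (d), the continuous function $\varphi'(t)+\kappa_0t$ has a nonpositive derivative at all but finitely many points of $[l,L_h]$. Hence

$$\varphi'(t)+\kappa_0t\ \text{ is nonincreasing on }[l,L_h],\qquad \underline\kappa(t)\ge\kappa_0>M\ \text{ for } l<t<L_h.\tag{3.4}$$

## 4 Smoothing and consistency of stationary points

Following [10], consider for $\mu>0$ the $C^2$ function

$$f_\mu(\mathbf x):=\mathcal L(\mathbf x)+\sum_{i=1}^K\varphi_\mu\Big(\sqrt{\|\mathbf x_i\|^2+\mu}\Big).\tag{4.1}$$

With $\varphi_\mu=g-\widetilde h_\mu$, conditions (4.8)–(4.10) of [10] take the following form.

**Assumption (H3)** Each $\varphi_\mu$ belongs to $C^2(0,\infty)$. As $\mu\downarrow0$ and $0<s\to t$, we have $\varphi_\mu(s)\to\varphi(t)$ and $\varphi_\mu'(s)\to\varphi'(t)$ for $t\ge0$, and

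$$\liminf\big(-\varphi_\mu''(s)\big)=\underline\kappa(t),\qquad\limsup\big(-\varphi_\mu''(s)\big)=\overline\kappa(t)\qquad\text{for }t>0.\tag{4.2}$$

Let $0<\mu_k\to0$. For $k\ge1$, let $\mathbf x^k$ be a second-order stationary point of $f_{\mu_k}$, meaning that $\nabla f_{\mu_k}(\mathbf x^k)=\mathbf 0$ and $\nabla^2f_{\mu_k}(\mathbf x^k)\succeq0$. Put

$$r_i^k:=\sqrt{\|\mathbf x_i^k\|^2+\mu_k},\qquad\mathbf e_i^k:=\mathbf x_i^k/r_i^k,\qquad\kappa_i^k:=-\varphi_{\mu_k}''(r_i^k).\tag{4.3}$$

**Lemma 4.1** *Suppose (H1) and (H3) hold and $\mathbf x^k\to\widehat{\mathbf x}$. Then (2.1) holds, and*

$$\underline\kappa(t_i)\le\liminf_{k\to\infty}\kappa_i^k\le\limsup_{k\to\infty}\kappa_i^k\le\overline\kappa(t_i)\quad\text{for }i\in I,\tag{4.4}$$

$$\limsup_{k\to\infty}\sum_{i\in I}\kappa_i^k\langle\mathbf e_i,\mathbf z_i\rangle^2\le q(\mathbf z)\quad\text{for }\mathbf z\in\mathcal X.\tag{4.5}$$

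*Proof* For $i\in I$ we have $r_i^k\to t_i>0$, $\mathbf e_i^k\to\mathbf e_i$ and $\varphi'_{\mu_k}(r_i^k)\to\varphi'(t_i)$. Thus (4.2) gives (4.4), and in particular $\kappa_i^k$ is bounded. For $i\in I$ and $\mathbf z\in\mathcal X$, stationarity of $\mathbf x^k$ gives

$$[\nabla\mathcal L(\mathbf x^k)]_i+\varphi'_{\mu_k}(r_i^k)\mathbf e_i^k=\mathbf 0,$$

$$\sum_{i\in I}\kappa_i^k\langle\mathbf e_i^k,\mathbf z_i\rangle^2\le\langle\nabla^2\mathcal L(\mathbf x^k)\mathbf z,\mathbf z\rangle+\sum_{i\in I}\frac{\varphi'_{\mu_k}(r_i^k)}{r_i^k}\Big(\|\mathbf z_i\|^2-\langle\mathbf e_i^k,\mathbf z_i\rangle^2\Big).$$

Letting $k\to\infty$ yields (2.1) and (4.5). □

**Theorem 4.2** (Consistency of second-order stationary points) *Suppose (H1)–(H3) hold and $\mathcal L(\mathbf x^k)\le\mathcal L(\mathbf x^0)$ for all $k$. Let $\widehat{\mathbf x}$ be an accumulation point of $\{\mathbf x^k\}$, and pass to any subsequence converging to it. Then $\widehat{\mathbf x}$ is first-order d-stationary, $t_i\ge L_h$ for all $i\in I$, and the following statements are equivalent:*

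*(i) $\widehat{\mathbf x}$ is a second-order d-stationary point of (1.1);*

*(ii) no group of $\widehat{\mathbf x}$ has norm $L_h$;*

*(iii) $\limsup_{k\to\infty}\kappa_i^k=\overline\kappa(t_i)$ for all $i\in I$.*

*Proof* Conditions (a) and (b) give $\|\nabla\mathcal L(\widehat{\mathbf x})\|\le C(\mathcal L(\mathbf x^0))<\varphi'(0)$, and Lemma 4.1 gives (2.1). By Lemma 2.2, $\widehat{\mathbf x}$ is first-order d-stationary, and (i) means that $f^{(2)}(\widehat{\mathbf x};\cdot)\ge0$ on $\mathcal X$.

Let $i\in I$. By (2.1), $\varphi'(t_i)\le\|\nabla\mathcal L(\widehat{\mathbf x})\|<\varphi'(0)$, so $t_i>l$ by (d). Taking $\mathbf z=\mathbf u^i$ in (4.5) and using (4.4) and (3.3), we get

$$\underline\kappa(t_i)\le\limsup_{k\to\infty}\kappa_i^k\le M.\tag{4.6}$$

Hence $t_i\ge L_h$ by (3.4).

If (ii) holds, then no $t_i$ is a breakpoint, so $\kappa_i^k\to\kappa_+(t_i)=\kappa_-(t_i)$ by (4.4). This gives (iii). By (3.2), it also turns (4.5) into $f^{(2)}(\widehat{\mathbf x};\mathbf z)\ge0$ for $\mathbf z\in\mathcal X$, which is (i).

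Conversely, each of (i) and (iii) implies $\overline\kappa(t_i)\le M$ for all $i\in I$. For (i), use (3.2) and (3.3) with $\mathbf z=\pm\mathbf u^i$. For (iii), use (4.6). Since $\overline\kappa(L_h)>M$ by (d), statement (ii) follows. □

**Remark 4.3** Statement (iii) is the equality asserted in [10, (4.19)]. If their hypothesis (4.10) is understood to hold along the convergent subsequence, as in their proof, then (iii) ⇒ (i) is their Theorem 4.5. The hypothesis as printed gives only (4.4).

The argument for (i) uses (H2) only to know that $\|[\nabla\mathcal L(\widehat{\mathbf x})]_i\|<\varphi'(0)$ for $i\notin I$ and that no $t_i$ is a breakpoint. For penalties without breakpoints, such as the logarithm and fraction penalties, it therefore proves consistency without (c) and (d).

The exceptional case can be excluded without knowing $\widehat{\mathbf x}$. Let $S_i$ be the map that multiplies the $i$th group by $l/L_h$ and fixes the other groups. For MCP, it sets the $i$th group to zero. Put

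$$\gamma:=\tfrac12(\kappa_0-M)(L_h-l)^2>0.$$

**Corollary 4.4** *Under the hypotheses of Theorem 4.2, every accumulation point of $\{\mathbf x^k\}$ is second-order d-stationary in each of the following cases:*

*(1) $f_{\mu_k}(S_i\mathbf x^k)\ge f_{\mu_k}(\mathbf x^k)-\gamma/2$ for $i=1,\dots,K$ and all large $k$;*

*(2) $\varphi$ is MCP or SCAD, $\mathcal L$ is strictly convex, and $L_h$ lies outside a certain finite set that depends only on $\mathcal L$ and the grouping.*

*Proof* By Theorem 4.2, it suffices to exclude an accumulation point with $t_i=L_h$ for some $i$. Suppose $\widehat{\mathbf x}$ is one.

(1) Put $\rho(s):=f(\widehat{\mathbf x}-s\mathbf u^i)$ for $0\le s\le L_h-l$. Then $\rho'(0)=0$ by (2.1), so $\rho'(s)\le(M-\kappa_0)s$ by (c) and (3.4). Integration gives $f(S_i\widehat{\mathbf x})\le f(\widehat{\mathbf x})-\gamma$. But the inequality in (1) gives $f(S_i\widehat{\mathbf x})\ge f(\widehat{\mathbf x})-\gamma/2$ in the limit, a contradiction.

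(2) These penalties are constant on $[L_h,\infty)$, and $t_j\ge L_h$ for all $j\in I$. By (2.1), $\widehat{\mathbf x}$ is therefore the unique minimizer of $\mathcal L$ on $\mathcal X$. There are only $2^K$ possible subspaces $\mathcal X$. Take as the finite set the group norms of the minimizers of $\mathcal L$ on them. □

The test in (1) is easy to enforce with a descent method that returns second-order stationary points of $f_\mu$. Whenever the test fails for some $i$ at the returned point $\mathbf x$, restart from $S_i\mathbf x$. Each restart lowers $f_\mu$ by more than $\gamma/2$, so there are finitely many restarts if $f_\mu$ is bounded below. The level set condition on $\mathcal L(\mathbf x^k)$ remains a hypothesis, as in [10].

We now show that the exceptional case occurs. Both examples use scalar groups and MCP with parameters $\alpha=2$ and $\lambda=3/16$. Writing $\theta:=\alpha\lambda=3/8$, we have

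$$\varphi'(t)=\tfrac12\max\{\theta-t,0\},\qquad l_h=L_h=\theta,\qquad\kappa_0=\tfrac12.$$

Thus (d) holds with $M=1/3$.

**Example 4.1** (A least squares counterexample) We use the smoothing [10, (4.11)], which satisfies (H3). It is given by $\varphi_\mu(0)=0$ and

$$\varphi'_\mu(t)=\tfrac14\Big(\sqrt{(\theta-t)^2+\theta^2\mu}+\theta-t\Big).$$

Let

$$\mathcal L(x_1,x_2)=\tfrac1{16}\Big[(x_1-x_2-\theta)^2+\big(x_2-\tfrac9{10}\big)^2\Big],\qquad\mathbf x^0=(\tfrac12,0),\qquad\widehat{\mathbf x}=(\theta,0).$$

The Hessian of $\mathcal L$ has eigenvalues $(3\pm\sqrt5)/16\in(0,1/3)$. Hence (c) holds, and (a) holds with $C(t)=\sqrt{2\max\{t,0\}/3}$. Condition (b) holds because

$$C(\mathcal L(\mathbf x^0))^2=\tfrac1{24}\big(\tfrac1{64}+\tfrac{81}{100}\big)<0.035<\tfrac9{256}=\varphi'(0)^2.$$

Also $\mathcal L(\widehat{\mathbf x})<\mathcal L(\mathbf x^0)$.

For $\varepsilon>0$, substitute $\mu=\varepsilon^2$ and $\mathbf x=(\theta+\varepsilon\xi,\varepsilon\eta)$, and set $G:=(\varepsilon^{-1}\partial_1f_\mu,\ \partial_2f_\mu)$. With

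$$r=\sqrt{(\theta+\varepsilon\xi)^2+\varepsilon^2},\qquad w=\frac{r-\theta}{\varepsilon}=\frac{2\theta\xi+\varepsilon(\xi^2+1)}{r+\theta},$$

we have

$$G_1=\frac{\xi-\eta}8+\frac{\sqrt{w^2+\theta^2}-w}{4}\cdot\frac{\theta+\varepsilon\xi}{r},$$

$$G_2=\frac{\varepsilon(2\eta-\xi)}8-\frac9{80}+\varphi'_{\varepsilon^2}\Big(\varepsilon\sqrt{1+\eta^2}\Big)\frac{\eta}{\sqrt{1+\eta^2}}.$$

These formulas extend smoothly across $\varepsilon=0$, where they become

$$G_1=\frac{\xi-\eta}8+\frac{\sqrt{\xi^2+\theta^2}-\xi}4,\qquad G_2=-\frac9{80}+\frac{3\eta}{16\sqrt{1+\eta^2}}.$$

Both vanish at $(\xi,\eta)=(1/2,3/4)$. The Jacobian in $(\xi,\eta)$ at that point is the invertible matrix

$$\begin{pmatrix}3/40&-1/8\\0&12/125\end{pmatrix}.$$

By the implicit function theorem, $f_{\varepsilon^2}$ has a stationary point $\mathbf x(\varepsilon)=\widehat{\mathbf x}+\varepsilon(1/2,3/4)+O(\varepsilon^2)$ for every small $\varepsilon>0$. At this point, as $\varepsilon\downarrow0$,

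$$\partial_{11}f_\mu=\partial_\xi G_1\to\tfrac3{40},\qquad\partial_{12}f_\mu=-\tfrac18,\qquad\partial_{22}f_\mu=\varepsilon^{-1}\partial_\eta G_2\to+\infty.$$

So for small $\varepsilon$ the Hessian is positive definite, and $\mathcal L(\mathbf x(\varepsilon))<\mathcal L(\mathbf x^0)$. All hypotheses of [10, Theorem 4.5] are satisfied. Nevertheless,

$$f(\theta-s,0)-f(\theta,0)=\frac{s^2}{16}-\frac{s^2}4=-\frac{3s^2}{16}\qquad(0\le s\le\theta),$$

so the limit $\widehat{\mathbf x}$ is not second-order d-stationary. In this example $\kappa_1^k\to1/20$, whereas $\overline\kappa(\theta)=1/2$.

**Example 4.2** (No smoothing works for all losses) Let $n=1$, and put $\psi(s)=e^{-s^2}s^6\sin^2(\pi/s)$ with $\psi(0)=0$. This is a $C^2$ function with bounded first and second derivatives. Take $\mathcal L(x)=\delta\psi(x-\theta)$, with $\delta>0$ so small that $|\mathcal L'|\le1/8$ and $|\mathcal L''|\le1/3$. Then (H2) holds with $C\equiv1/8$ and any $x^0$. Choose $x^0$ with $\mathcal L(x^0)>0$.

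Since $\varphi$ is constant on $[\theta,\infty)$, each point $a_j=\theta+1/j$ is a strict local minimizer of $f$. Choose a compact interval $B_j$ centered at $a_j$, of positive length at most $1/j$, on which $a_j$ is the only minimizer.

Let $f_\mu$ be *any* $C^2$ functions converging to $f$ locally uniformly. For fixed $j$ and all small $\mu$, the value $f_\mu(a_j)$ is below the values of $f_\mu$ at both ends of $B_j$. Hence $f_\mu$ has a local minimizer inside $B_j$.

Given any $\mu_k\to0$, let $j=j(k)$ tend to infinity slowly enough. For large $k$ we obtain local minimizers $x^k$ of $f_{\mu_k}$ with $x^k\to\theta$ and $\mathcal L(x^k)\le\mathcal L(x^0)$. But $f(\theta-s)-f(\theta)=-s^2/4+O(s^6)$ as $s\downarrow0$, so $\theta$ is not second-order d-stationary.

## 5 Concluding remarks

Second-order consistency for problem (1.1) follows from one limit of the gradient and Hessian conditions on the nonzero groups. Under the hypotheses of Peng and Chen, this limit gives the bound $\|\widehat{\mathbf x}_i\|\ge L_h$ for every nonzero group. The accumulation point is second-order d-stationary exactly when all these inequalities are strict. Equality can occur, and for general losses a different smoothing does not prevent it. It is excluded by the test in Corollary 4.4, which requires $K$ additional function values at each candidate point.
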